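# Tight Lower Bounds for Scheduled Penalty Methods in Simple Bilevel Optimization under Hölderian Error Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies the minimization of a convex function over the minimizers of a second convex function by *scheduled* methods. These are first-order methods whose step sizes, momentum weights and penalty parameters are fixed before the run, as in the penalty-based methods of Chen, Shi, Jiang and Wang. Under an $\alpha$-Hölderian error bound, we determine the dimension-free number of oracle calls that the best scheduled method needs for an $(\epsilon,\epsilon^\beta)$-optimal solution, where $0<\beta\le\alpha$.

For Lipschitz objectives on a bounded set, this number is $\Theta(\epsilon^{-2-2\beta(1-1/\alpha)})$ if $\alpha\ge2$, and one constant penalty attains it. If $1<\alpha<2$, it is $\Theta(\epsilon^{-2}+\epsilon^{-2\alpha(2+\beta)/(2+\alpha)})$. A new two-variable method attains this rate, and for $\beta=1$ no scheduled method with a single penalty parameter does. For composite objectives with $\alpha\ge2$, bounded initial distance and normalized error bound constant at least $16$, the number is $\Theta(\epsilon^{-(1+\beta(1-1/\alpha))/2})$. In the Lipschitz case with $\beta=1$, scheduled methods are therefore polynomially slower than known adaptive methods for every $\alpha>1$, even when all constants of the problem class are known.

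## 1 Introduction

Simple bilevel optimization uses an upper-level objective $F$ to choose among the minimizers of a lower-level objective $G$:

$$\min_x F(x)\quad\text{s.t.}\quad x\in X_{\rm opt}:=\operatorname*{arg\,min}_{z\in C}G(z).\tag{P}$$

Both functions and the set $C\subseteq\mathbb R^n$ are convex. Let $x^*$ solve (P), let $F^*$ and $G^*$ be the two optimal values, and put $p=G-G^*$. A point $x\in C$ is *$(\epsilon_F,\epsilon_G)$-optimal* if

$$F(x)-F^*\le\epsilon_F,\qquad p(x)\le\epsilon_G.$$

Chen et al. (2024) compute such points by applying standard first-order methods to

$$\Phi_\gamma=F+\gamma p.$$

Under a Hölderian error bound with exponent $\alpha$, and for $\beta\le\alpha$, they reach accuracy $(\epsilon,\epsilon^\beta)$ in $O(\epsilon^{-\alpha/2})$ iterations for composite objectives and $O(\epsilon^{-2\alpha})$ iterations for Lipschitz objectives. They also give a version in which $\gamma$ grows geometrically.

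The appeal of these methods is that every coefficient can be written down in advance. This leaves much freedom. The penalty could oscillate, several runs could be combined by extrapolation, and gradients could receive negative weights. We ask how far the rates can be improved by any such choice.

### 1.1 Related work

Predetermined coefficients are common in this area. Examples include the iterations of Sabach and Shtern (2017), Kaushik and Yousefian (2021), Samadi et al. (2023) and Merchav et al. (2024). In single-level optimization, such methods were studied as a class by Drori and Teboulle (2014) and Arjevani and Shamir (2016).

The closest work is Song et al. (2026). For composite problems with $\beta=1$, they use a smaller penalty and obtain $\tilde O(\epsilon^{-(2\alpha-1)/(2\alpha)})$ iterations, or $\tilde O(\epsilon^{-(\alpha-1)/(2\alpha)})$ under strong convexity. They also show that their parameter has the best order for which exact penalized minimizers are accurate enough. That statement concerns one fixed parameter, and it does not bound the number of iterations from below. Cao et al. (2024) reached the first exponent with cutting planes.

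Faster rates are known for methods that compare observed function values with prescribed tolerances (Wang et al., 2024; Zhang et al., 2024). In particular, Zhang et al. need $\tilde O(\epsilon_F^{-2}+\epsilon_G^{-2})$ iterations for Lipschitz objectives on a bounded set. Their lower bounds for this notion of optimality are the single-level ones. They also show that, without an error bound, zero-respecting methods cannot approximate $F^*$ from both sides.

### 1.2 Our approach

A scheduled method commutes with a rescaling of the problem, and we exploit this with two instances. In the first, the *decoy*, the requirement $p\le\epsilon_G$ forces the method to stop at most halfway along a descent direction of $F$. The second, the *target*, looks like a shrunken decoy, but has hidden coordinates that make the whole descent feasible. The method stops early again and misses $F^*$. Shrinking makes the lower-level values much smaller than $\epsilon_G$, which leaves room for many hidden coordinates.

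The hidden coordinates are revealed one at a time, as in Nemirovski and Yudin (1983) and Nesterov (2018). Our instances do this while satisfying the error bound. The contributions are as follows.

- For composite objectives with $\alpha\ge2$, accelerated proximal gradient (APG) with one suitable penalty is optimal among scheduled methods. At $\beta=1$, our lower bounds have the two exponents attained by Song et al.
- For Lipschitz objectives with $\alpha\ge2$, the same holds for the penalized subgradient method.
- For Lipschitz objectives with $1<\alpha<2$, the optimal exponent is different. We prove a lower bound and match it with a new method. For $\beta=1$, we show that one penalty parameter cannot match it.

**Table 1.** Exponent of $1/\epsilon$ for accuracy $(\epsilon,\epsilon^\beta)$ in the classes of Section 2. Here $0<\beta\le\alpha$ and $\sigma=\beta(1-1/\alpha)$. The composite lower bounds require $\rho\ge16$. The second row is tight up to a logarithm, and the others up to constants.

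| Objectives | Range | Chen et al. | Best scheduled method |
|---|---|---|---|
| Composite | $\alpha\ge2$ | $\alpha/2$ | $(1+\sigma)/2$ |
| Composite, strongly convex $F$ | $\alpha\ge2$ | $(\alpha-1)/2$ | $\sigma/2$ |
| Lipschitz | $\alpha\ge2$ | $2\alpha$ | $2+2\sigma$ |
| Lipschitz, strongly convex $F$ | $\alpha\ge2$ | $2\alpha-1$ | $1+2\sigma$ |
| Lipschitz | $1<\alpha<2$ | $2\alpha$ | $\max\{2,\ 2\alpha(2+\beta)/(2+\alpha)\}$ |

In each row, a scheduled method can lower the exponent of Chen et al. when $\beta<\alpha$, and none can when $\beta=\alpha$.

## 2 The framework

Fix $\alpha>1$, $\rho\ge1$ and $\mu\in[0,1]$, and let $x_0$ be the starting point. We rescale $x$, $F$ and $G$ so that the remaining constants are at most one. The dimension is arbitrary.

**Assumption 2.1 (Hölderian error bound).** Every $x\in C$ satisfies $\operatorname{dist}(x,X_{\rm opt})^\alpha\le\rho\,p(x)$.

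**Assumption 2.2 (Composite objectives).** We have $F=f_1+f_2$, $G=g_1+g_2$ and $C=\operatorname{dom}G$, where:

1. $f_1$ and $g_1$ are convex on $\mathbb R^n$ with $1$-Lipschitz gradients, and $f_1$ is $\mu$-strongly convex;
2. $f_2$ and $g_2$ are proper, closed and convex;
3. $F$ has a subgradient of norm at most $1$ at each point of $X_{\rm opt}$, and $\|x_0-x^*\|\le1$.

**Assumption 2.3 (Non-smooth objectives).** The set $C$ is closed, contains $x_0$ and has diameter at most $1$. The functions $F,G:\mathbb R^n\to\mathbb R$ are convex, and $F$ is $\mu$-strongly convex. Their subgradients at points of $C$ have norm at most $1$.

The *composite class* is defined by Assumptions 2.1 and 2.2. An oracle call at $z$, with parameters $t,t'\ge0$, returns

$$\nabla f_1(z),\qquad\nabla g_1(z),\qquad\operatorname{prox}_{tf_2+t'g_2}(z)-x_0.$$

The *non-smooth class* is defined by Assumptions 2.1 and 2.3. A call at $z$ computes $x=\operatorname{Proj}_C(z)$ and returns

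$$\xi^F\in\partial F(x),\qquad\xi^G\in\partial G(x),\qquad x-x_0.$$

The choice of subgradients is part of the instance.

**Definition 2.4.** A *scheduled method* makes $K\ge1$ oracle calls. Each query point, and the output, equals $x_0$ plus a linear combination of the vectors returned so far. The coefficients are arbitrary real numbers. They, the number $K$ and the proximal parameters may depend on $(\alpha,\rho,\mu,\epsilon_F,\epsilon_G)$, but not otherwise on the instance. The method *solves* a class if its output is $(\epsilon_F,\epsilon_G)$-optimal on every instance of that class.

This covers the accelerated algorithms of Chen et al. with their prescribed iteration counts, and their subgradient methods with averaged output.

We use the quantities

$$d=(\rho\epsilon_G)^{1/\alpha},\qquad \omega=\frac{(2-\alpha)_+}{2+\alpha},\qquad\theta=d^{1-\omega}\epsilon_F^{\omega},$$

$$\bar\gamma=\frac d{\epsilon_G},\qquad\Gamma=\frac\theta{\epsilon_G},\qquad\bar\mu=\max\{\mu,\epsilon_F\}.$$

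Thus $d$ bounds the distance to $X_{\rm opt}$ of any point with $p\le\epsilon_G$. All results assume

$$0<\epsilon_F\le d\le2^{-9}.\tag{1}$$

For accuracy $(\epsilon,\epsilon^\beta)$ with $0<\beta\le\alpha$, this holds once $\epsilon$ is small. It implies $\epsilon_F\le\theta\le d$ and $\bar\gamma\ge1$. If $\alpha\ge2$, then $\theta=d$ and $\Gamma=\bar\gamma$. In the theorems, the constants in $O(\cdot)$ and $\Omega(\cdot)$ depend only on $\alpha$.

**Lemma 2.5.** In either class, let $\gamma=2\bar\gamma$. If $x\in C$ and $\Phi_\gamma(x)\le F^*+\epsilon_F$, then $x$ is $(\epsilon_F,\epsilon_G)$-optimal.

A penalty of this size appears in Theorem 2.8 of Chen et al. for exact local minimizers, and it underlies the rates of Song et al. We include the lemma, and the constant-penalty upper bounds that follow from it, to show that our lower bounds are attained. All proofs are in Appendix A.

## 3 Main results

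### 3.1 Composite objectives

**Theorem 3.1.** Suppose that $\alpha\ge2$ and that (1) holds.

(i) If $\rho\ge16$, every scheduled method that solves the composite class has

$$K=\Omega\Big(\sqrt{\Gamma/\bar\mu}\Big).$$

(ii) APG applied to $\Phi_{2\Gamma}$ solves the class with $K=O(\sqrt{\Gamma/\epsilon_F})$. If $\mu\ge\epsilon_F$, periodically restarted APG solves it with $K=O(\sqrt{\Gamma/\mu}\,\log(1/\epsilon_F))$.

A scheduled method therefore pays as much as for a general single-level problem with smoothness constant $\Gamma$. For $\mu=0$, this happens already with a linear upper-level objective.

### 3.2 Non-smooth objectives

**Theorem 3.2.** Suppose that $\alpha>1$ and that (1) holds.

(i) Every scheduled method that solves the non-smooth class has

$$K=\Omega\left(\frac{(1+\Gamma)^2}{\bar\mu\,\epsilon_F}\right).$$

(ii) The averaged projected subgradient method applied to $\Phi_{2\bar\gamma}$ solves the class with $K=O(\bar\gamma^2/(\bar\mu\epsilon_F))$.

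The two bounds agree when $\alpha\ge2$. For $\alpha<2$, the quantity $\Gamma=\bar\gamma(\epsilon_F/d)^\omega$ can be much smaller than $\bar\gamma$. We next show that, for $\mu=0$, it is the lower bound that is sharp.

#### 3.2.1 A tethered penalty method

The penalty $\Gamma$ is too weak to keep a point $u$ near $X_{\rm opt}$. We therefore tie $u$ to a second point $x$ and increase the penalty only on $x$. For $w=(u,x)\in C\times C$, define

$$H(w)=F(u)+\Gamma p(u)+\frac{\|u-x\|^2}{2\theta},\qquad\Psi_j(w)=H(w)+\gamma_j\,p(x).$$

Minimizing $H$ over $u$ gives a Moreau envelope of $\Phi_\Gamma$. The increasing penalties and warm starts follow the adaptive algorithm of Chen et al.

Let $J$ be the least nonnegative integer with $4^J\epsilon_F\ge\theta$. For $0\le j\le J$, set

$$M_j=4^j\epsilon_F,\qquad\gamma_j=512\,\Gamma\,2^{j(3-\alpha)/2},\qquad\epsilon_j=\frac{\epsilon_F}{32(j+1)^2},$$

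$$B_j=1+\Gamma+\gamma_j,\qquad\eta_j=\frac{\epsilon_j}{4B_j^2},\qquad N_j=\left\lceil\frac8{\eta_jM_j}\right\rceil.$$

**Algorithm 1 (Tethered penalty method).**

1. Set $w_{-1}=(x_0,x_0)$.
2. For $j=0,\dots,J$, start at $w_{j-1}$ and take $N_j$ projected subgradient steps on $\Psi_j$ over $C\times C$ with step size $\eta_j$. Let $w_j$ be the average of the $N_j$ new iterates.
3. Return the $u$-component of $w_J$.

This is a scheduled method, and stage $j$ uses at most $2(N_j+1)$ calls. It does not need $G^*$.

**Theorem 3.3.** Suppose that $1<\alpha<2$ and that (1) holds. Algorithm 1 solves the non-smooth class with

$$K=O\left(\frac{(1+\Gamma)^2}{\epsilon_F^2}\right).$$

For $\mu=0$, this matches Theorem 3.2(i).

The reason is that a large penalty on $x$ is needed only when the tether is stretched at the optimum. In that case, the minimum of $H$ over $C\times X_{\rm opt}$ lies well below $F^*$. The stages with large penalties can then be solved coarsely.

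#### 3.2.2 One penalty parameter is not enough

We say that a scheduled method has a *single penalty* if, for one $\gamma\ge0$, it uses the subgradients from each call only through the sum $\xi^F+\gamma\xi^G$.

**Theorem 3.4.** Suppose that $1<\alpha<2$, $\mu=0$, $\epsilon_F=\epsilon_G=\epsilon$ and $64\epsilon\le d\le2^{-9}$. Every scheduled method with a single penalty that solves the non-smooth class has $K=\Omega(\bar\gamma^2/\epsilon^2)$.

For accuracy $(\epsilon,\epsilon)$ and $1<\alpha<2$, we obtain four distinct exponents:

$$2\;<\;\frac{6\alpha}{2+\alpha}\;<\;4-\frac2\alpha\;<\;2\alpha.$$

They belong, in order, to the adaptive method of Zhang et al., the best scheduled method, the best scheduled method with a single penalty, and the bound of Chen et al.

### 3.3 Scope of the lower bounds

**Remark 3.5.** In the proof of Theorem 3.1(i), every vector seen on the target is $s$ times the corresponding vector on the decoy. Every function value is $s^2$ times the corresponding value. The bound therefore also holds when the coefficients are chosen during the run by rules invariant under this scaling. Examples are backtracking with each trial counted, adaptive restarts and selection of the best iterate.

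In the proof of Theorem 3.2(i) with $\mu=0$, the function values at the projected points scale in the same way. That bound therefore allows rules based on comparisons or ratios of these values, including selection of the best iterate.

**Remark 3.6.** The instances in these two proofs depend on $K$ but not on the coefficients. Both bounds thus extend to randomly drawn schedules with a fixed budget $K$ and success probability greater than $1/2$.

## 4 Conclusion

Within the classes of Table 1, we have determined how far a predetermined choice of coefficients can improve the rates of Chen et al. For $\alpha\ge2$, nothing is gained in the exponent beyond choosing one penalty correctly. For non-smooth problems with $1<\alpha<2$, a tethered method is optimal, and at $\beta=1$ it is strictly faster than every scheduled method with a single penalty.

We do not determine the complexity for $\beta>\alpha$, or for composite objectives with $\alpha<2$. For strongly convex non-smooth problems with $\alpha<2$, our bounds leave a gap. Finally, the composite class bounds only the initial distance, as in Chen et al., and our composite decoy has a large domain. We do not know whether Theorem 3.1(i) persists under a bound on the diameter.

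## Appendix A. Proofs of the results

### A.1 Proof of Lemma 2.5

A subgradient inequality at the projection of $x$ onto $X_{\rm opt}$ gives

$$F(x)\ge F^*-\operatorname{dist}(x,X_{\rm opt}).\tag{2}$$

Since $p\ge0$, the hypothesis implies $F(x)-F^*\le\epsilon_F$. Put $t=p(x)/\epsilon_G$. By (2), the error bound and (1),

$$2dt=\gamma p(x)\le\epsilon_F+(\rho p(x))^{1/\alpha}\le d+dt^{1/\alpha}.$$

This is impossible for $t>1$. ∎

### A.2 Common setup for Theorems 3.1(i) and 3.2(i)

Replacing $\epsilon_G$ by $32^\alpha\epsilon_G$ makes the task easier. It multiplies $d$ by $32$ and reduces $\Gamma$ by a factor of at most $32^\alpha$. In these two proofs we may therefore assume $32\epsilon_F\le d\le1/16$. Since $\omega\le1/3$, this gives $\theta/\epsilon_F\ge32^{2/3}>8$. Define

$$s=\sqrt{8\epsilon_F/\theta}\le1,\qquad r=\sqrt{\epsilon_F/\bar\mu}\le1.$$

Because $\theta\le1/16$ and $\mu\le\bar\mu\le1$, we have

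$$(s\theta)^2\le r^2/2,\qquad\mu r^2\le\epsilon_F,\qquad\mu r\le\mu r/s\le1/2.\tag{3}$$

Points are written $x=(\tau,y)$ with $\tau\in\mathbb R$, and the starting point is $0$. Let

$$V_k=\{(\tau,y):y_i=0\text{ for all }i>k\}.$$

The upper-level objectives of the decoy and the target are

$$F_{\rm d}(x)=-\frac\tau2+\frac\mu2\|x\|^2,\qquad F_{\rm t}(x)=-\frac{s\tau}2+\frac\mu2\|x\|^2.$$

Suppose that the target has a lower-level minimizer of norm at most $r$ with $\tau=s\theta$. Then every point $\hat x$ with $\hat\tau\le s\theta/2$ satisfies

$$F_{\rm t}(\hat x)-F_{\rm t}^*\ge\frac{s^2\theta}4-\frac{\mu r^2}2\ge\frac32\epsilon_F.\tag{4}$$

### A.3 Proof of Theorem 3.1

**Part (i).** Here $\theta=d$. Suppose that a scheduled method solves the class with

$$K^2\le\frac{r^2\Gamma}{8192\,\epsilon_F}=\frac{\Gamma}{8192\,\bar\mu}.\tag{5}$$

*Construction.* For $y\in\mathbb R^{2K}$, let $(Dy)_i=y_i-y_{i+1}$, with $y_{2K+1}=0$. Then $\|D\|\le2$. For $v\in\mathbb R^{2K}$, define

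$$m(v)=\frac1{\sqrt K}\min_{|I|=K}\sum_{i\in I}v_i,\qquad\mathcal K=\{(t,v):t\le m(v)\}.$$

The function $m$ is concave, $1$-Lipschitz, positively homogeneous and invariant under permutations. Hence $\mathcal K$ is a closed convex cone. Put

$$\delta=\frac{8\sqrt{\epsilon_G}}d,\qquad g_1(\tau,y)=\frac18\operatorname{dist}\big((\delta\tau,Dy),\mathcal K\big)^2.$$

Since $\epsilon_G=d^\alpha/\rho\le d^2/16$, we have $\delta\le2$. Thus $g_1$ is convex with a $1$-Lipschitz gradient. It is also positively homogeneous of degree two. The function $t-m(v)$ is $\sqrt2$-Lipschitz and nonpositive on $\mathcal K$, so

$$g_1(\tau,y)\ge\tfrac1{16}\big(\delta\tau-m(Dy)\big)_+^2.\tag{6}$$

Define the compact convex sets

$$C_{\rm t}=[0,sd]\times\{y:Dy\ge0,\ \|y\|^2\le r^2/2\},\qquad C_{\rm d}=(s^{-1}C_{\rm t})\cap V_K.$$

Both instances use this $g_1$ and $f_2=0$. The target has $f_1=F_{\rm t}$, and its $g_2$ is the indicator of $C_{\rm t}$. The decoy has $f_1=F_{\rm d}$, and its $g_2$ is the indicator of $C_{\rm d}$.

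*Both instances belong to the class.* Take $x=(\tau,y)$ in either domain and let $e=(\tau-m(Dy)/\delta)_+$. Since $m(Dy)\ge0$, we have $e\le\tau\le d$. The point $(\tau-e,y)$ lies in the same domain and is a zero of $g_1$. Hence $G^*=0$, and (6) gives

$$\rho\,p(x)\ge\frac{\rho\delta^2e^2}{16}=4d^{\alpha-2}e^2\ge e^\alpha\ge\operatorname{dist}(x,X_{\rm opt})^\alpha.$$

By (3), the sets $C_{\rm t}$ and $C_{\rm d}$ lie in the balls of radii $r$ and $r/s$ about $0$. On these sets, the respective upper-level gradients have norm at most $1$. In particular, the target has a solution of norm at most $1$.

On $C_{\rm d}$, the vector $Dy$ is nonnegative and has at least $K$ zero entries, so $m(Dy)=0$. By (6),

$$p(\tau,y)\ge4\epsilon_G\tau^2/d^2\quad\text{on }C_{\rm d}.\tag{7}$$

The lower-level minimizers of the decoy are therefore the points of $C_{\rm d}$ with $\tau=0$. The origin is a bilevel solution of the decoy.

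*Each call reveals at most one coordinate.* Let $z=(\tau,y)\in V_k$ with $k<K$. Then $(Dy)_i=0$ for $i>k$. Let $q$ be the $v$-component of the residual

$$(\delta\tau,Dy)-\operatorname{Proj}_{\mathcal K}(\delta\tau,Dy).$$

The projection commutes with permutations of $v$, so all entries $q_i$ with $i>k$ are equal. With $q_0=0$, we have $(D^\top q)_i=q_i-q_{i-1}$, which vanishes for $i>k+1$. Hence $\nabla g_1(z)\in V_{k+1}$.

Both upper-level gradients at $z$ lie in $V_k$. Setting the entries $y_i$ with $i>k$ to zero maps $C_{\rm t}$ into itself and does not increase the distance to $z$. Thus the projections of $z$ onto $C_{\rm t}$ and $s^{-1}C_{\rm t}$ lie in $V_k$. The second of them equals the projection onto $C_{\rm d}$.

*The two runs are proportional.* For $z\in V_k$ with $k<K$, we have

$$\nabla F_{\rm t}(sz)=s\nabla F_{\rm d}(z),\qquad\nabla g_1(sz)=s\nabla g_1(z),\qquad\operatorname{Proj}_{C_{\rm t}}(sz)=s\operatorname{Proj}_{C_{\rm d}}(z).$$

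Each proximal map is the relevant projection, or the identity if $t'=0$. By induction, the $k$-th query lies in $V_{k-1}$, and the run on the target is $s$ times the run on the decoy. Success on the decoy and (7) force its output to have $\tau\le d/2$. The output on the target therefore has $\tau\le sd/2$.

*The hidden point.* Define $y^\circ$ by $Dy^\circ=(\delta sd/\sqrt K)\mathbf 1$. Then $m(Dy^\circ)=\delta sd$. Each entry of $y^\circ$ lies in $[0,2\sqrt K\,\delta sd]$, so (5) gives

$$\|y^\circ\|^2\le8K^2(\delta sd)^2=\frac{4096K^2\epsilon_F}{\Gamma}\le\frac{r^2}2.$$

Thus $(sd,y^\circ)$ is a lower-level minimizer of the target with norm at most $r$. By (4), the method fails on the target. Hence (5) is impossible.

**Part (ii).** Put $\gamma=2\Gamma$ and $L=1+\gamma\le3\Gamma$. The APG iterates satisfy

$$\Phi_\gamma(x_k)\le\Phi_\gamma(z)+\frac{2L\|x_0-z\|^2}{(k+1)^2}\quad\text{for every }z\tag{8}$$

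(Beck and Teboulle, 2009; see Lemma 4 of Samadi et al., 2023, for arbitrary $z$). The first claim follows by taking $z=x^*$ and applying Lemma 2.5.

For $\mu\ge\epsilon_F$, let $x_\gamma$ minimize $\Phi_\gamma$. Strong convexity and (2) give

$$\frac\mu2\|x^*-x_\gamma\|^2\le F^*-\Phi_\gamma(x_\gamma)\le\|x^*-x_\gamma\|.$$

Hence $\|x_0-x_\gamma\|\le3/\mu$. Consider a run of $\lceil\sqrt{8L/\mu}\rceil$ steps that starts at squared distance $E$ from $x_\gamma$. By (8), it ends with objective gap at most $\mu E/4$, and so with squared distance at most $E/2$. After $O(\log(1/\epsilon_F))$ runs, Lemma 2.5 applies. ∎

### A.4 Two lemmas for non-smooth objectives

For $\lambda,\delta\ge0$ and $b>0$, define two instances. Both start at $0$ and have $F(x)=-\lambda\tau+\frac\mu2\|x\|^2$.

- $I_0(\lambda,\delta,b)$ is one-dimensional, with $C=[0,b]$ and $G(\tau)=\delta\tau$.
- $I_K(\lambda,\delta,b)$ has $C=[0,b]\times[0,2\delta b]^K$ and $G(\tau,y)=(\delta\tau-\frac12\min_iy_i)_+$.

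In $I_K$, if $\delta\tau\ge\frac12\min_iy_i$, the oracle returns $\xi^G=(\delta,-\frac12\mathbf e_i)$, where $i$ is the first index attaining the minimum. Otherwise it returns $\xi^G=0$.

**Lemma A.1.** Fix a scheduled method with $K$ calls, and let $T(\lambda,\delta,b)$ be its output on $I_0(\lambda,\delta,b)$.

(a) We have $T(c\lambda,c\delta,cb)=c\,T(\lambda,\delta,b)$ for all $c>0$.

(b) The output on $I_K(\lambda,\delta,b)$ has $\tau=T(\lambda,\delta,b)$.

(c) If $b^{\alpha-1}\le\rho\delta$, both instances satisfy Assumption 2.1.

(d) The point $(b,2\delta b\mathbf 1)$ is a lower-level minimizer of $I_K$. Its squared norm and the squared diameter of $C$ both equal $b^2+4K\delta^2b^2$.

*Proof.* (a) Multiplying $\lambda,\delta,b$ and the query point by $c$ multiplies all three oracle answers by $c$. The claim follows by induction over the calls.

(b) Let $z\in V_k$ with $k<K$. Its projection $(\tau,y)$ lies in $V_k$, and $\tau$ is the projection of the first coordinate of $z$ onto $[0,b]$. Since $y\ge0$ and $y_{k+1}=0$, the minimum entry is zero and is first attained at an index at most $k+1$. All answers therefore lie in $V_{k+1}$. Their first coordinates are $-\lambda+\mu\tau$, $\delta$ and $\tau$, exactly as in $I_0$. Induction gives the claim.

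(c) In both instances, $e=G(x)/\delta$ satisfies $0\le e\le\tau\le b$. Lowering $\tau$ by $e$ gives a zero of $G$ in $C$. Hence

$$\operatorname{dist}(x,X_{\rm opt})^\alpha\le b^{\alpha-1}G(x)/\delta\le\rho\,p(x).$$

(d) This follows by substitution. ∎

The next estimate is standard; see Lan (2012).

**Lemma A.2.** Let $W$ be closed and convex, and let $\Psi=q+h$ with $q$ and $h$ finite and convex. Suppose that $\nabla q$ is $L$-Lipschitz and that the subgradients of $h$ on $W$ have norm at most $B$. Take $N$ projected subgradient steps from $w^0\in W$ with step size $\eta>0$, where $2\eta L\le1$. Then the average $\hat w$ of the new iterates satisfies

$$\Psi(\hat w)\le\Psi(z)+\frac{\|w^0-z\|^2}{2\eta N}+4\eta B^2\qquad\text{for all }z\in W.$$

*Proof.* Consider a step $w^+=\operatorname{Proj}_W(w-\eta\xi)$ and put $t=\|w^+-w\|$. The assumptions and convexity give

$$\Psi(w^+)\le\Psi(w)+\langle\xi,w^+-w\rangle+\tfrac L2t^2+2Bt\le\Psi(z)+\langle\xi,w^+-z\rangle+\tfrac L2t^2+2Bt.$$

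The projection inequality gives

$$2\eta\langle\xi,w^+-z\rangle\le\|w-z\|^2-\|w^+-z\|^2-t^2.$$

Finally, $\frac L2t^2-\frac{t^2}{2\eta}+2Bt\le-\frac{t^2}{4\eta}+2Bt\le4\eta B^2$. Sum over the steps and use convexity. ∎

### A.5 Proof of Theorem 3.2

**Part (i).** We use the setup of Appendix A.2.

We first recall the classical bound. Take $G=0$, $C=[0,a]^{K+1}$ with $a=r/\sqrt{K+1}$, and $F(y)=-\frac12\min_iy_i+\frac\mu2\|y\|^2$. The oracle again selects the first minimizing index. By (3), this instance is in the class.

As in Lemma A.1(b), each call reveals at most one coordinate. The output has $y_{K+1}=0$ and hence $F\ge0$, whereas $F^*\le-a/2+\epsilon_F/2$. Success requires $a\le3\epsilon_F$. Since $r^2/\epsilon_F^2\ge1/\epsilon_F\ge512$, we obtain

$$K\ge\frac{r^2}{10\,\epsilon_F^2}=\frac1{10\,\bar\mu\epsilon_F}.$$

This proves the claim when $\Gamma<4$.

Now let $\Gamma\ge4$ and put $\delta=2/\Gamma\le1/2$. Suppose that a scheduled method solves the class with

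$$K\le\frac{r^2\Gamma^2}{2048\,\epsilon_F^2}=\frac{\Gamma^2}{2048\,\bar\mu\epsilon_F}.\tag{9}$$

The decoy is $I_0(1/2,\delta,\theta)$. It is in the class because $\rho\delta=2d^\alpha/\theta\ge\theta^{\alpha-1}$. The lower-level requirement gives

$$T(1/2,\delta,\theta)\le\epsilon_G/\delta=\theta/2.\tag{10}$$

The target is $I_K(s/2,s\delta,s\theta)$. By Lemma A.1(d), (3) and (9), its squared diameter is

$$(s\theta)^2+\frac{1024K\epsilon_F^2}{\Gamma^2}\le r^2.$$

The subgradient bounds follow from (3) and $s\delta\le1/2$. For the target, the condition of Lemma A.1(c) reads

$$s^{\alpha-2}\theta^\alpha\le2d^\alpha.$$

For $\alpha\ge2$, this holds because $s\le1$ and $\theta=d$. For $\alpha<2$, the definition of $\theta$ gives

$$d^\alpha=\theta^{1+\alpha/2}\epsilon_F^{\alpha/2-1},\tag{11}$$

and therefore $s^{\alpha-2}\theta^\alpha=8^{\alpha/2-1}d^\alpha\le d^\alpha$.

The target is thus in the class. By (10) and Lemma A.1(a) and (b), the output on it has $\tau\le s\theta/2$. By Lemma A.1(d) and (4), this output is not optimal. Hence (9) is impossible.

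**Part (ii).** The subgradients of $\Phi_{2\bar\gamma}$ on $C$ have norm at most $B=3\bar\gamma$. If $\mu\le\epsilon_F$, apply Lemma A.2 with $q=0$, $z=x^*$, $\eta=\epsilon_F/(8B^2)$ and $N=\lceil8B^2/\epsilon_F^2\rceil$.

If $\mu>\epsilon_F$, use step sizes $2/(\mu(k+1))$ and averaging weights proportional to $k$. After $N$ steps, the objective gap is at most $2B^2/(\mu(N+1))$ (Lacoste-Julien et al., 2012). In both cases, Lemma 2.5 completes the proof. ∎

### A.6 Proof of Theorem 3.3

This proof uses only (1), without the reduction of Appendix A.2. Identity (11) still holds, by the definition of $\theta$. For $w=(u,x)\in C\times C$, write

$$v(w)=u-x,\qquad D(w)=\operatorname{dist}(x,X_{\rm opt}),\qquad\bar w=(u,\operatorname{Proj}_{X_{\rm opt}}x).$$

*Step 1: the guarantee of one stage.* The quadratic term of $H$ has a $(2/\theta)$-Lipschitz gradient, and $\eta_j\le\epsilon_F/128\le\theta/4$. The rest of $\Psi_j$ has subgradients of norm at most $B_j$. Since $\Psi_j=H$ on $C\times X_{\rm opt}$, Lemma A.2 gives

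$$\Psi_j(w_j)\le H(z)+\frac{M_j}{16}\|w_{j-1}-z\|^2+\epsilon_j\qquad\text{for all }z\in C\times X_{\rm opt}.\tag{12}$$

*Step 2: the constrained minimum of $H$.* Let $w^*$ minimize $H$ over the compact set $C\times X_{\rm opt}$. Put $H^*=H(w^*)$, $v^*=v(w^*)$ and $\Delta=F^*-H^*$. By first-order optimality, $w^*$ also minimizes over this set the function

$$\ell(w)=F(u)+\Gamma p(u)+\langle v^*,v(w)\rangle/\theta.$$

For every $w\in C\times C$, expanding the square gives

$$H(w)-H^*=\ell(w)-\ell(w^*)+\frac{\|v(w)-v^*\|^2}{2\theta}.$$

Moreover, $\ell(w)\ge\ell(\bar w)-\|v^*\|D(w)/\theta$ and $\ell(\bar w)\ge\ell(w^*)$. Hence

$$H(w)-H^*\ge\frac{\|v(w)-v^*\|^2}{2\theta}-\frac{\|v^*\|D(w)}\theta.\tag{13}$$

On $C\times X_{\rm opt}$ we have $F(u)\ge F^*-\|u-x\|$, and so

$$H(w)\ge F^*-\theta/2+\Gamma p(u).\tag{14}$$

Applying (13) at $(x^*,x^*)$ and (14) at $w^*$ yields

$$\frac{\|v^*\|^2}{2\theta}\le\Delta\le\frac\theta2.$$

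Let $i$ be the least index with $M_i\ge\Delta$. Then $i\le J$. Put $M=M_i$ and $a=\sqrt{\theta M}$. Either $i=0$ or $M<4\Delta$, so

$$\|v^*\|\le\sqrt2\,a,\qquad H^*+M/4\le F^*+\epsilon_F/4.\tag{15}$$

*Step 3: later stages lose little.* For $i\le j\le J$, define

$$e_j=\Psi_j(w_j)-H^*,\qquad z_j=D(w_j)/a,\qquad A_j=512\cdot2^{(j-i)/2}.$$

By (11), $\Gamma=\rho\,\epsilon_F^{1-\alpha/2}\theta^{-\alpha/2}$. It follows that $\Gamma a^\alpha/\rho=M2^{-i(2-\alpha)}$. Also,

$$\frac{j(3-\alpha)}2-i(2-\alpha)=\frac{(j-i)(3-\alpha)+i(\alpha-1)}2\ge\frac{j-i}2.$$

The error bound therefore gives

$$\Psi_j(w_j)-H(w_j)\ge\gamma_j(az_j)^\alpha/\rho\ge A_jMz_j^\alpha.\tag{16}$$

Suppose that $e_j\le M$. Combining (13), (15) and (16), we obtain

$$\frac{\|v(w_j)-v^*\|^2}{2\theta}+A_jMz_j^\alpha\le M+\sqrt2\,Mz_j.$$

Since $A_j\ge512$, this forces $z_j\le1$. It then gives

$$\|v(w_j)\|\le\Big(\sqrt{2+2\sqrt2}+\sqrt2\Big)a\le4a.$$

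Projecting the second component of $w_j$ moves it by $az_j$, so

$$H(\bar w_j)-H(w_j)\le\frac{8a^2z_j+a^2z_j^2}{2\theta}\le\frac92Mz_j.$$

By (16) and $z_j^\alpha\ge z_j^2$,

$$H(\bar w_j)-H^*+\tfrac12Mz_j\le e_j+M(5z_j-A_jz_j^2)\le e_j+\frac{25M}{4A_j}.\tag{17}$$

If $j<J$, then $M_{j+1}\le4\theta$ and $\theta\le1$. Hence

$$\frac{M_{j+1}}{16}\|w_j-\bar w_j\|^2=\frac{M_{j+1}\theta}{16}Mz_j^2\le\frac12Mz_j.$$

Applying (12) at stage $j+1$ with $z=\bar w_j$ now gives

$$e_{j+1}\le e_j+\frac{25M}{4A_j}+\epsilon_{j+1}.\tag{18}$$

*Step 4: accuracy.* The squared diameter of $C\times C$ is at most $2$. Thus (12) with $z=w^*$ gives $e_i\le M/8+\epsilon_i$. In addition,

$$\sum_{j\ge0}\epsilon_j\le\frac{\epsilon_F}{16}\le\frac M{16},\qquad\sum_{j\ge i}\frac{25}{4A_j}\le\frac{25}{2048\,(1-2^{-1/2})}<\frac1{16}.$$

Induction with (18) shows that $e_j\le M/4$ for all $i\le j\le J$, so the hypothesis of Step 3 holds at every such stage. Summing (18) and using (17) at $j=J$, we get

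$$H(\bar w_J)\le H^*+\frac M8+\frac M{16}+\frac M{16}\le F^*+\frac{\epsilon_F}4,$$

where the last inequality is (15).

Let $\hat u$ be the output. Then $F(\hat u)\le H(\bar w_J)\le F^*+\epsilon_F$. By (14), $\Gamma p(\hat u)\le\theta/2+\epsilon_F/4\le\theta$, so $p(\hat u)\le\epsilon_G$.

*Step 5: cost.* We have $B_j\le513(1+\Gamma)2^{j(3-\alpha)/2}$, and hence

$$N_j\le1+\frac{1024(j+1)^2B_j^2}{4^j\epsilon_F^2}=1+O\left(\frac{(1+\Gamma)^2}{\epsilon_F^2}\,(j+1)^2\,2^{-j(\alpha-1)}\right).$$

The series $\sum_j(j+1)^22^{-j(\alpha-1)}$ converges because $\alpha>1$. Since $J=O(\log(1/\epsilon_F))$, the stated bound follows. ∎

### A.7 Proof of Theorem 3.4

Here $\bar\gamma=d/\epsilon\ge64$. For a method with the single penalty $\gamma$, the output $T(\lambda,\delta,b)$ depends only on $\gamma\delta-\lambda$ and $b$. Write it as $U(\gamma\delta-\lambda,b)$. By Lemma A.1(a), $U$ is positively homogeneous of degree one.

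*The penalty must be large.* The instance $I_0(1,2/\bar\gamma,d)$ is in the class because $d^{\alpha-1}=\rho/\bar\gamma$. Its lower-level requirement gives

$$U(2\gamma/\bar\gamma-1,d)\le d/2.$$

Suppose that $\gamma\le\bar\gamma/4$, and put $\lambda=1-2\gamma/\bar\gamma\in[1/2,1]$. The instance $I_0(\lambda,0,d)$ has $X_{\rm opt}=C$, so it is in the class. It produces the same output, whose upper-level error is at least $d/4>\epsilon$. Hence $\gamma>\bar\gamma/4$.

*A large penalty is slow.* Put

$$\delta=8/\bar\gamma,\qquad b=4\epsilon,\qquad\kappa=\gamma\delta-1,\qquad S=\sqrt{\bar\gamma},\qquad\delta'=S\kappa/\gamma.$$

Since $\gamma\delta>2$, we have $4/S\le\delta'\le8/S\le1$. Also $Sb\le d$, and so

$$(Sb)^\alpha\le\rho\epsilon\le\rho\delta'Sb.$$

By Lemma A.1(c), the instance $I_0(0,\delta',Sb)$ is in the class. Its lower-level requirement gives $\delta'U(S\kappa,Sb)\le\epsilon$, and therefore $U(\kappa,b)\le\epsilon/4$.

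Now consider $I_K(1,\delta,b)$. We have $\delta\le1/2$ and $b^{\alpha-1}\le d^{\alpha-1}\le\rho\delta$. Its squared diameter is $16\epsilon^2+4096K\epsilon^2/\bar\gamma^2$. If $K\le\bar\gamma^2/(8192\epsilon^2)$, this is at most $1$, and the instance is in the class.

By Lemma A.1(b), the output on this instance has $\tau=U(\kappa,b)\le\epsilon/4$. By Lemma A.1(d), $F^*=-4\epsilon$. The upper-level error thus exceeds $\epsilon$, and so $K>\bar\gamma^2/(8192\epsilon^2)$. ∎
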